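# Self-Reported Counterfactual Metrics: Incentives, Ranking, and a $1/m$ Law under Information Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals know more about their patients than regulators do, and Wang et al. (2023) showed that this gap can defeat even a quality metric built on an unbiased counterfactual. We show that a hospital's knowledge can instead be used to measure it more accurately than a trial of the same size could. The hospital states its own total treatment effect, and the regulator checks the claim with $m$ randomized controls and a bonus of at most $B$. If a unit of published score is worth at most $L$ to the hospital, the minimax error of the score over all mechanisms is
$$(1+o(1))\sqrt{\frac{\pi e}{128}}\;\frac{L}{Bm},$$
compared with order $1/\sqrt m$ for the trial alone. The optimum is attained with exactly zero regret from patient selection, whatever the hospital privately observes. The same mechanism ranks competing hospitals to resolution $O(1/m)$ in every equilibrium. The lower bound is an information inequality in which the Cramér–Rao variance bounds the absolute error.

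## 1 Introduction

A quality metric has two jobs. It should tell the public how much good a provider does, and it should leave the provider wanting to do as much good as possible. Cardiac surgery report cards are a well-known failure: after mortality rates were published, providers turned away from severely ill patients (Dranove et al., 2003).

Wang, Bates, Aronow and Jordan (2023) traced this failure to the use of average treated outcomes, and proposed rewarding the *total treatment effect* instead. Their analysis leaves two difficulties. First, a hospital that sees covariates hidden from the regulator can still select on them, and the resulting regret does not vanish with more data. Second, their ranking guarantees concern expected scores and hospitals that ignore their rivals. The public sees realized scores, and hospitals compete for rank.

Randomly assigning some selected patients to a control arm reveals the missing counterfactual. But each control is a patient denied a recommended treatment, and $m$ controls give accuracy of order only $1/\sqrt m$. Meanwhile, in the model of Wang et al., the hospital already knows the quantity being estimated. We ask how accurate a metric can be when it draws on that knowledge, and whether it can do so without distorting treatment.

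**Contributions.** We determine the minimax error of a published score, including the constant. It has order $1/m$, so $m$ controls do the work of order $m^2$. Three results make up the answer.

*(i)* We construct a mechanism that attains this error and makes every suboptimal treatment rule strictly dominated. It needs no auxiliary data and no bound on hidden heterogeneity.

*(ii)* We show that it ranks hospitals to resolution $O(1/m)$ in every equilibrium of a competition for rank.

*(iii)* We prove a matching lower bound on the error of all mechanisms, including those with arbitrary messages and adaptive sampling.

These results give the regulator three tools: controls, a message from the hospital, and a payment separate from the score. We show that the $1/m$ rate needs all three.

### 1.1 Related work

**Experts with a stake in the outcome.** Rewarding an agent for meeting its own forecast goes back at least to Weitzman (1976). Boutilier (2012) bounded the misreports of an expert with uncertain preferences using the curvature of a scoring rule, and we use this principle. Wüthrich et al. (2023) bound manipulation under a payment budget. Cowgill (2026) screens beliefs and stakes jointly through the convexity condition of Rochet (1987); our lower bound also uses deviations in both dimensions. Meir et al. (2026) trade grading bias against verification. These works settle a report against a single outcome. We study how the best attainable error depends on sample size, for an agent who also selects the sample.

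**Incentives in experiments.** Toulis et al. (2015) showed that competing agents manipulate the variance of an experiment. Oesterheld and Conitzer (2020) showed that a rule eliciting good decisions can strictly elicit only their expected value. Following these lessons, we make the agent's payoff depend on its treatment rule only through welfare. Our use of Bernoulli rounding is in the spirit of Hossain and Okui (2013).

**Statistical contract theory.** Bates et al. (2022) study contracts that pay for statistical evidence, and Hu et al. (2026) test self-reported data quality. Casalaina-Martin et al. (2017) and Ramdas (2026) use products of independent observations for elicitation, the latter to elicit means free of nuisance parameters. Our bonus is a mixture of the complex products that McLeish (1974) used to prove central limit theorems. To our knowledge, the $1/m$ minimax law, its constant, and its compatibility with zero regret are new.

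## 2 Principal-Agent Model

**Formal model.** The agent (a hospital) receives $n$ i.i.d. patients $(X_i,U_i,Y_i(0),Y_i(1))\sim P$, with potential outcomes in $[0,1]$. It sees $(X_i,U_i)$, while the principal (a regulator) sees only $X_i$. The agent chooses a rule $\pi$ from a feasible set $\Pi$. Using independent randomness, it recommends treatment ($T_i=1$) with probability $\pi(X_i,U_i)$. A *mechanism* runs as follows.

1. Before patients arrive, the agent chooses $\pi$ and sends a message.
2. The principal assigns at most $m$ recommended patients to control, possibly adaptively. It observes $Y_i(0)$ for them and $Y_i(1)$ for the other recommended patients. It observes no outcome when $T_i=0$.
3. The principal publishes a score $S\in[-2,2]$ and pays a bonus $W\in[0,B]$.

The agent knows $P$ and maximizes $E[\varphi(S)+W]$, where the nondecreasing function $\varphi$ is the value of its reputation. The principal knows none of $P,\Pi,\varphi$. Section 5 relaxes the agent's knowledge of $P$.

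**Total welfare and regret.** As in Wang et al., let
$$V(\pi)=E\big[\pi(X,U)\,(Y(1)-Y(0))\big],\qquad V^*=\max_{\pi\in\Pi}V(\pi),\qquad R(\pi)=V^*-V(\pi).$$
We assume the maximum is attained. Regret measures the harm from selection. The harm from withholding treatment is accounted for separately by $m$.

**Accuracy.** The *error* of a mechanism is the supremum of $E|S-V^*|$ over all $P$ and $\Pi$, all nondecreasing $L$-Lipschitz $\varphi$, and all best responses. Here $L>0$, and the error is infinite if a best response can fail to exist. Let $\mathcal E$ be the infimum of the error over mechanisms. Our limits are taken along sequences with
$$m\to\infty,\qquad \sqrt{\frac{\log m}{m}}\;\ll\;\frac BL\;\le\;\sqrt m. \tag{1}$$
This includes fixed $B$ and $L$, and also bonuses far smaller than the reputational stakes. For a standard normal $N$, put
$$\kappa=E(1-N^2)_+=\sqrt{2/(\pi e)}\approx0.484 .$$

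**Theorem 1 (Minimax Error).** *Under (1), if $n/m\to\infty$, then*
$$\mathcal E=(1+o(1))\,\frac{L}{8\kappa Bm}.$$
*This value is attained, also in root-mean-square error, by mechanisms under which every best response has $R(\pi)=0$.*

For fixed $B$ and $L$, taking $m\approx\sqrt n$ gives error $O(n^{-1/2})$. That is the order achieved by a trial that randomizes all $n$ patients.

## 3 Comparisons of Quality Metrics

**Status quo: estimating the counterfactual.** Wang et al. reward $\sum_i(Y_i-\hat\mu_0(X_i))T_i$, where $\hat\mu_0$ is unbiased for $E[Y(0)\mid X]$. They bound its regret by $2\gamma$, where $\gamma=E\big|E[Y(0)\mid X,U]-E[Y(0)\mid X]\big|$, and show that it can be arbitrarily close to $\gamma$. Controls remove the bias behind this regret, but do not by themselves give the accuracy of Theorem 1.

**Proposition 1 (Each Tool Is Needed).** *With $m=0$, every mechanism has error at least $1/2$. With $m\ge1$, a mechanism without messages, or without payments, has worst-case root-mean-square error at least $1/(7\sqrt m)$.*

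**Asking the agent.** Suppose the agent claims a value $r$, and is paid if the trial estimate falls within one standard error of $r$. A small exaggeration $d$ gains at most $Ld$ in reputation and costs order $Bmd^2$ in expected bonus. This suggests that $d$ has order $L/(Bm)$.

However, this bonus creates a new selection problem. An agent that recommends no one and claims $r=0$ passes with certainty. More generally, the test rewards choosing predictable patients. We need a bounded bonus with the same curvature whose expectation depends on $\pi$ only through $V(\pi)$.

**Removing the reward for predictability.** Let $\nu=\lfloor n/m\rfloor-1$. The principal draws $m$ audit positions and $\nu m$ other comparison positions at random. Recommended patients in audit positions become controls. The principal records $C_j=T_jY_j(0)$ at audit positions and $A_i=T_iY_i(1)$ at comparison positions.

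A uniformly random partition $\sigma$ splits the comparison positions into $m$ labeled blocks of size $\nu$, with block means $\bar A_j$. Set $D_j=\bar A_j-C_j$. Given $\sigma$, the $D_j$ are i.i.d. in $[-1,1]$ with mean $V(\pi)$. Their average $\hat V$ does not depend on $\sigma$.

Fix $\varepsilon\in(0,1/2)$. For a cutoff $t_0=t_0(\varepsilon)$ chosen in Appendix A, define
$$q(t)=\Big(1-\frac{|t|}{t_0}\Big)_+\frac{\sin(t/2)}{\pi t}\,e^{-t^2/8},\qquad B'=\frac B{1+4\varepsilon},\qquad \omega=6\sqrt{\frac{\log m}m}.$$

**Reward Function (Audited Claim).** The agent claims $r\in[-2,2]$ and is paid
$$W=B'\big(G+\varepsilon\hat V+2\varepsilon\big),\qquad G=E_\sigma\int q(t)\prod_{j=1}^m\Big(1+\frac{\mathrm it\,(D_j-r)}{\sqrt m}\Big)\,dt,$$
where $E_\sigma$ averages over partitions.

**Score Function (Audited Claim).** For one draw of $\sigma$, round each $D_j$ independently to $Z_j\in\{-1,1\}$ with conditional mean $D_j$, and let $\bar Z$ be the average. For an offset $b\in[0,\omega/4]$, publish
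$$S=\operatorname{median}\{\bar Z-\omega,\;r-b,\;\bar Z+\omega\}+\zeta,$$
where $\zeta$ is independent and uniform on $[-m^{-2},m^{-2}]$.

Intuitively, $G$ adds just enough noise to $\hat V$ to bring its variance up to $1/(4m)$, and then runs the one-standard-error test. The product form makes $E[G]$ exactly a function of $r-V(\pi)$. The score is the claim minus a fixed offset, unless the data clearly contradict the claim.

In the remaining statements, "large" means larger than a constant depending only on $\varepsilon$.

**Theorem 2 (Incentive Alignment).** *Let $B>0$, and let $m$ and $n/m$ be large. Then $W\in[0,B]$ always, and:*

*(a) Every strategy satisfies $P(|S-V(\pi)|>2\omega)\le m^{-4}$.*

*(b) For every $P$, $\Pi$ and nondecreasing $\varphi$, a best response exists. Every strategy with $R(\pi)>0$ is strictly dominated, by a strategy that does not depend on $\varphi$.*

**Theorem 3 (Accuracy).** *Suppose also that $\varphi$ is $L$-Lipschitz and $B/(L\omega)$ is large. Take*
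$$b=\frac{1+4\varepsilon}{1-\varepsilon}\cdot\frac{L}{8\kappa Bm}.$$
*Then every best response satisfies $P(|S-V^*|>b+m^{-2})\le m^{-4}$.*

By Theorem 2(a), an arbitrarily bad claim costs only a factor $\sqrt{\log m}$ in accuracy relative to an ordinary trial. Under a best response, the expected welfare delivered per patient is $(1-m/n)V^*$.

## 4 Ranking with Multiple Agents

When hospitals care about rank, rewards jump as one score passes another. Each agent's $\varphi$ is then determined by its rivals' strategies, so Theorem 3 does not apply directly.

Suppose $K$ agents have independent private types $(P_k,\Pi_k)$, and each $V_k^*$ has a density bounded by $\bar f$. Each agent faces an independent copy of the mechanism, with $\varepsilon=1/100$ and $b=0$. It receives its bonus plus a prize determined by the rank of its score. Better ranks earn weakly larger prizes, and consecutive prizes differ by at most $\Gamma$. Put $L=(K-1)\Gamma\bar f$. For evenly spaced prizes with a fixed range, $L$ does not grow with $K$.

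**Theorem 4 (Ranking in Every Equilibrium).** *Let $m$, $n/m$ and $B/(L\omega)$ be large, with $B\le L\sqrt m$. A Bayes–Nash equilibrium exists. In every such equilibrium, all agents have zero regret almost surely. Moreover, with probability at least $1-Km^{-4}$, for all pairs $j,k$,*
$$V_j^*-V_k^*>\frac{4L}{Bm}\quad\Longrightarrow\quad S_j>S_k .$$

This guarantee concerns the realized ranking. It can be combined with the reweighting of Wang et al. If the weights satisfy $0<g_k(x)\le\bar g$, apply the theorem to the outcomes $g_k(X)Y(t)/\bar g$. This leaves an unconstrained agent's optimal rules unchanged. It standardizes the distribution of $X$ across hospitals, though not that of $U$ given $X$.

## 5 Limits of Information Asymmetry

**No mechanism extracts more.** A principal could also ask how much the agent values its score, and try to correct for the answer. The next result shows that no such scheme improves on Theorem 3. It applies beyond treatment selection.

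Let $p_\theta$ be strictly positive probability mass functions on a finite set, twice continuously differentiable on a neighborhood $\Theta$ of $\theta_0$. Let $I(\theta)$ be the Fisher information, with $I(\theta_0)>0$. Consider any sequence of games whose strategy sets do not depend on $\theta$. Each strategy produces $(S,W)\in[-2,2]\times[0,B]$ from $m$ i.i.d. draws from $p_\theta$ and an independent random seed whose law does not depend on $\theta$.

**Theorem 5 (Information Inequality for a Strategic Agent).** *Assume (1). Suppose that for every $\theta\in\Theta$ and $\lambda\in[0,L]$, at least one maximizer of $E_\theta[W+\lambda S]$ satisfies $E_\theta|S-\theta|\le\delta$. Then*
$$\delta\;\ge\;(1-o(1))\,\frac{L}{2\kappa B}\cdot\frac1{m\,I(\theta_0)} .$$

The bound holds even if the agent breaks ties in the principal's favor. Appendix C.2 deduces the lower half of Theorem 1. It also shows that exact knowledge of $E[Y(0)\mid X]$ would not improve the order.

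**When the agent is also uncertain.** Suppose the agent maximizes its expected payoff under a belief over distributions $Q$. Call it *$\alpha$-informed* if there are numbers $\bar v(\pi)\in[-1,1]$ with $\sup_{\pi\in\Pi}|V_Q(\pi)-\bar v(\pi)|\le\alpha$, both for $Q=P$ and for almost every $Q$ under its belief.

**Proposition 2 (Imperfect Knowledge).** *In the setting of Theorem 3, there are constants $c_1,C>0$ depending only on $\varepsilon$ such that the following holds. If $\alpha\le c_1/\sqrt m$, every best response of an $\alpha$-informed agent satisfies*
$$P\big(|S-V(\pi)|>b+2\alpha+m^{-2}\big)\le m^{-4},\qquad R(\pi)\le4\alpha+Cm\alpha(\alpha+b).$$

In this range, the score inherits the agent's own precision, down to order $L/(Bm)$.

## 6 Conclusions

A hospital's private knowledge lets it game a passive metric. Combined with a few controls and a bounded bonus, the same knowledge reduces the error of its score from order $1/\sqrt m$ to order $1/m$. No mechanism does better, and reaching this limit requires no distortion of the hospital's recommendations.

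The gain depends on the hospital knowing its own effect better than the trial can measure it. As in Wang et al., the treatment rule is fixed in advance and costs enter only through $\Pi$. Our sample-size thresholds are unoptimized and may be very large, and we have not evaluated the mechanism on clinical data.

## A Proofs from Section 3 on Quality Metrics

### A.1 Proof of Proposition 1

Let $P_\theta$ have constant $X$ and $U$, with $Y(1)=1$ and $1-Y(0)\sim\mathrm{Bernoulli}(\theta)$. Let $\Pi$ contain only the rule that recommends everyone, so $V^*=\theta$. Take $\varphi(s)=Ls$. Only the control outcomes carry information about $\theta$. Hence, under any strategy, $(S,W)$ can be generated from $m$ i.i.d. $\mathrm{Bernoulli}(\theta)$ draws and an independent seed.

If $m=0$, a best response at $\theta=0$ is also one at $\theta=1$, with the same law of $S$. The first claim follows from $E|S|+E|S-1|\ge1$.

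For the second claim, let $\delta$ be the worst-case root-mean-square error and let $h=1/(2\sqrt m)$. Fix a best response at $\theta=1/2$. It satisfies $E_{1/2}S\ge\frac12-\delta$.

The same strategy satisfies $E_{1/2-h}S\le\frac12-h+\delta$. Without messages, this holds because it is the only strategy. Without payments, it holds because a best response at $\frac12-h$ maximizes $E_{1/2-h}S$.

As in Chapman and Robbins (1951), applying Cauchy–Schwarz to the likelihood ratio gives
$$h-2\delta\le E_{1/2}S-E_{1/2-h}S\le\delta\sqrt{(1+4h^2)^m-1}\le\delta\sqrt{e-1}.$$
Thus $\delta\ge1/(7\sqrt m)$. ∎

### A.2 Properties of the bonus

Constants in this subsection depend only on $\varepsilon$ and $t_0$. Define
$$H(z,y)=\int q(t)\,e^{\mathrm itz+yt^2/2}\,dt,\qquad g(z)=\int q(t)\Big(1+\frac{\mathrm itz}m\Big)^m dt.$$
Since $q$ is even, $H$, $g$ and $G$ are real, and $g$ is even. Independence of the $D_j$ gives the exact identity
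$$E[G]=g\big(\sqrt m\,(r-V(\pi))\big). \tag{2}$$
We use three further facts.

**(F1)** Let $e_1,\dots,e_m\in[-3,3]$ have mean $\bar e$ and mean square $s^2$. Since $\log(1+\mathrm ix)=\mathrm ix+x^2/2+O(|x|^3)$, uniformly over $|t|\le t_0$,
$$\prod_j\Big(1+\frac{\mathrm ite_j}{\sqrt m}\Big)=e^{\mathrm it\sqrt m\,\bar e+s^2t^2/2}+O(m^{-1/2}).$$

**(F2)** If $p$ is bounded and supported on $[-t_0,t_0]$, then $\int p(t)e^{\mathrm itz+yt^2/2}dt$ is Lipschitz in $y\in[0,9]$, uniformly in $z$. For each $y$ it tends to $0$ as $|z|\to\infty$, by the Riemann–Lebesgue lemma. The convergence is therefore uniform in $y\in[0,9]$.

**(F3)** For $0\le y\le1/4$, we have $0\le H(z,y)\le1$. Indeed, by Fourier inversion, $H(\cdot,y)$ is the indicator of $[-\frac12,\frac12]$ convolved with two probability laws. These are $N(0,\frac14-y)$ and the Fejér law, whose characteristic function is $(1-|t|/t_0)_+$.

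**Lemma 1 (Shape).** *There are $t_0,z_0,c,C>0$, depending only on $\varepsilon$, such that for large $m$:*

*(i) $-C\le g''(z)\le-4\kappa(1-\varepsilon)$ for $|z|\le z_0$;*

*(ii) $g(z)\le g(0)-c$ for $z_0\le|z|\le3\sqrt m$;*

*(iii) $\sqrt m\,|g'(z)|\le\varepsilon/2$ for $\sqrt m\le|z|\le3\sqrt m$.*

*Proof.* Let $\psi(z)=P(|z+N/2|\le1/2)$. This function is even and strictly decreasing in $|z|$, and $\psi''(0)=-4\kappa$. Choose $z_0$ so that $\psi''\le-4\kappa(1-\varepsilon/3)$ on $[-z_0,z_0]$, and set $c=(\psi(0)-\psi(z_0))/3$.

As $t_0\to\infty$, dominated convergence shows that $H(\cdot,0)\to\psi$ uniformly, together with second derivatives. Fix $t_0$ so that
$$\partial_z^2H(z,0)\le-4\kappa(1-2\varepsilon/3)\ \text{ for }|z|\le z_0,\qquad H(z,0)\le H(0,0)-2c\ \text{ for }|z|\ge z_0 .$$

Now let $m\to\infty$. We have
$$g''(z)=-\Big(1-\frac1m\Big)\int t^2q(t)\Big(1+\frac{\mathrm itz}m\Big)^{m-2}dt\;\longrightarrow\;\partial_z^2H(z,0)$$
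uniformly on $[-z_0,z_0]$. This proves (i).

Applying (F1) with every $e_j=z/\sqrt m$ gives $g(z)=H(z,z^2/m)+O(m^{-1/2})$ for $|z|\le3\sqrt m$. Moreover, $H(z,z^2/m)-H(z,0)\to0$ uniformly on this range. This follows from the Lipschitz part of (F2) when $|z|\le m^{1/4}$, and from its decay part otherwise. This proves (ii).

Finally, $tq(t)$ is Lipschitz and vanishes at $\pm t_0$. Integration by parts gives
$$g'(z)=-\frac1z\int(tq(t))'\Big(1+\frac{\mathrm itz}m\Big)^m dt.$$
By (F1) and (F2), the integral tends to $0$ uniformly over $\sqrt m\le|z|\le3\sqrt m$. This proves (iii). ∎

**Lemma 2 (Boundedness).** *For large $m$ and $\nu$, we have $G\in[-\varepsilon,1+\varepsilon]$ for every data set and every $r\in[-2,2]$.*

*Proof.* Fix the data and put $e_j=D_j-r$. The mean $\bar e=\hat V-r$ does not depend on $\sigma$. By (F1),
$$G=E_\sigma H(\sqrt m\,\bar e,\,s_\sigma^2)+O(m^{-1/2}).$$
If $|\bar e|>m^{-1/4}$, then (F2) shows that $G\to0$ uniformly.

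Suppose $|\bar e|\le m^{-1/4}$. Let $a_\sigma\le1/2$ be the empirical standard deviation of $\bar A_1,\dots,\bar A_m$. The empirical standard deviation of the $C_j\in[0,1]$ is at most $1/2$. Hence
$$s_\sigma^2\le\bar e^2+\big(\tfrac12+a_\sigma\big)^2\le\tfrac14+m^{-1/2}+2a_\sigma .$$
Each $\bar A_j$ averages $\nu$ values drawn without replacement from a fixed list in $[0,1]$, so $E_\sigma a_\sigma^2\le1/(4\nu)$. By (F3) and the Lipschitz part of (F2), $G$ lies within $O(m^{-1/2}+\nu^{-1/2})$ of $[0,1]$. ∎

### A.3 Proof of Theorem 2

By Lemma 2 and $|\hat V|\le1$, we have $0\le W\le B'(1+4\varepsilon)=B$. Also $|S|\le1+\omega+m^{-2}\le2$.

Write $v=V(\pi)$. The $Z_j$ are i.i.d. signs with mean $v$, so Hoeffding's inequality gives
$$P(|\bar Z-v|>\omega/2)\le2e^{-m\omega^2/8}=2m^{-9/2}\le m^{-4}. \tag{3}$$
Since $|S-\bar Z|\le\omega+m^{-2}$, part (a) follows.

The law of $S$ depends only on $(r,v)$, so we may write $\Phi(r,v)=E\varphi(S)$. The noise $\zeta$ makes $\Phi$ continuous. The score is nondecreasing in $r$ and $\bar Z$, and $\bar Z$ is stochastically increasing in $v$. Thus $\Phi$ is nondecreasing in both arguments. By (2), the agent's payoff, up to a constant, is
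$$J(r,v)=\Phi(r,v)+B'g\big(\sqrt m(r-v)\big)+B'\varepsilon v. \tag{4}$$

Suppose $v<V^*$. Switch to an optimal rule and claim $r'=\min\{2,\,r+V^*-v\}\ge r$. The first term of (4) does not decrease.

If $r'=r+V^*-v$, the second term is unchanged. Otherwise, $r-v$ and $r'-V^*$ both lie in $[1,3]$ and differ by at most $V^*-v$. By Lemma 1(iii), the second term then falls by at most $B'\varepsilon(V^*-v)/2$. In both cases,
$$J(r',V^*)\ge J(r,v)+\tfrac12B'\varepsilon\,(V^*-v).$$
This proves strict dominance. A best response exists because $J(\cdot,V^*)$ is continuous on $[-2,2]$. ∎

### A.4 Proof of Theorem 3

Let $\Lambda=4\kappa(1-\varepsilon)B'm$, so that $b=L/(2\Lambda)$. Since $B/(L\omega)$ is large, $b=O(1/(m\omega))$, and so $b\le\omega/4$.

Take a best response. By Theorem 2, it has $v=V^*$. Write $d=r-v$.

For fixed data and randomness, changing the claim by $x$ moves $S$ by at most $\min\{|x|,2\omega\}$. So $\Phi(\cdot,v)$ is $L$-Lipschitz and varies by at most $2L\omega<B'c$. By Lemma 1(ii), any claim with $\sqrt m|d|\ge z_0$ is strictly worse than $r=v$. Thus $\sqrt m|d|<z_0$.

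On this range, $d\mapsto B'g(\sqrt m\,d)$ is even, with second derivative at most $-\Lambda$. A negative $d$ is strictly worse than $d=0$, because $\Phi$ is nondecreasing. If $d>L/\Lambda$, lowering the claim raises the expected bonus at rate at least $\Lambda d>L$, which outweighs the loss in $\Phi$. Therefore
$$0\le d\le L/\Lambda=2b,\qquad\text{and so}\qquad|r-b-v|\le b .$$
Outside the event in (3), $r-b$ lies within $\omega$ of $\bar Z$. Then $S=r-b+\zeta$, and the claim follows. ∎

## B Proofs from Section 4 on Ranking

*Proof of Theorem 4.* Ties have probability zero because of $\zeta$. Fix the rivals' strategies, and let $\varphi_k(s)$ be agent $k$'s expected prize at score $s$. By independence, agent $k$ faces the single-agent problem with this nondecreasing function. Theorem 2(b) therefore gives zero regret in every equilibrium.

**Existence.** Consider the reduced game in which agent $k$ has type $V_k^*\in[-1,1]$, uses an optimal rule, and chooses only $r_k\in[-2,2]$. Because of $\zeta$, expected payoffs are jointly continuous in types and actions.

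A game with finitely many players, independent types, compact metric type and action spaces, and jointly continuous payoffs has a mixed equilibrium (Milgrom and Weber, 1985, Theorem 1). By Theorem 2(b), allowing deviations to suboptimal rules does not upset this equilibrium.

**A bound on the value of rank.** Fix any equilibrium. Call $\delta$ *valid* if $P(|S_l-V_l^*|>\delta)\le m^{-4}$ for every agent $l$. Passing one rival gains at most $\Gamma$. So for valid $\delta$ and $s\le s'$,
$$\varphi_k(s')-\varphi_k(s)\le\Gamma\sum_{l\ne k}P(S_l\in[s,s'])\le L\,(s'-s+2\delta+2m^{-4}). \tag{5}$$
Here we used $\bar f\ge1/2$, which holds for any density bound on $[-1,1]$.

**A coarse bound on claims.** By Theorem 2(a), $\delta=2\omega$ is valid. By (5), changing the claim then changes the expected prize by at most $7L\omega<B'c$. As in Appendix A.4, each exaggeration $d_k=r_k-V_k^*$ lies in $[0,z_0/\sqrt m)$ almost surely.

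**Sharpening the bound.** Let $\bar d$ be the largest of the essential suprema of the $d_k$. Then $\bar d\le z_0/\sqrt m\le\omega/2$. Outside the event in (3), we thus have $S_k=r_k+\zeta_k$. Hence $\delta=\bar d+m^{-2}$ is valid.

Compared with a truthful claim, exaggerating by $d_k$ costs at least $\Lambda d_k^2/2$ in expected bonus and raises the score by at most $d_k$. Optimality and (5) give
$$\tfrac12\Lambda d_k^2\le L\,(d_k+2\bar d+2m^{-2}+2m^{-4})\le3L(\bar d+m^{-2}).$$

Put $\delta_0=L/(Bm)\ge m^{-3/2}$ and $x=\bar d/\delta_0$. For $\varepsilon=1/100$, we have $\Lambda/2\ge0.92\,Bm$. Taking suprema gives $0.92x^2\le3(x+m^{-1/2})$, so $x\le3.5$ for large $m$.

By (3) and a union bound, with probability at least $1-Km^{-4}$, every $S_k-V_k^*$ lies in $[-m^{-2},\,3.5\delta_0+m^{-2}]$. This interval has length at most $4\delta_0$. ∎

## C Proofs from Section 5 on Information Asymmetry

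### C.1 Proof of Theorem 5

Put $\delta_0=L/(Bm)$. By (1), $\delta_0\sqrt{m\log m}\to0$. We may assume $\delta\le\delta_0/(2\kappa I(\theta_0))$, since otherwise there is nothing to prove.

Fix $\varepsilon>0$. Shrink $\Theta$ to a compact interval around $\theta_0$ on which $I(\theta_0)/2\le I(\theta)\le(1+\varepsilon/2)I(\theta_0)$. Write $\xi_j$ for the draws and $s_j=\partial_\theta\log p_\theta(\xi_j)$. Both $s_j$ and $\partial_\theta s_j$ are uniformly bounded. All estimates below are uniform in $\theta$ and in the strategy.

**Step 1: the bonus has limited curvature.** Let $N_m=\sum_js_j/\sqrt{mI(\theta)}$. The joint mass function $p_\theta^m$ satisfies
$$\frac{\partial_\theta^2p_\theta^m}{p_\theta^m}=mI(\theta)(N_m^2-1)+\sum_j\big(\partial_\theta s_j+I(\theta)\big).$$
The last sum is centered and has $L^1$ norm $O(\sqrt m)$. By the Berry–Esseen theorem, $E_\theta(1-N_m^2)_+\to\kappa$. Since $0\le W\le B$, every fixed strategy satisfies, for large $m$,
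$$\partial_\theta^2E_\theta W\ge-\Lambda_+,\qquad\text{where }\Lambda_+=(1+\varepsilon)\,\kappa Bm\,I(\theta_0). \tag{6}$$

**Step 2: an accurate score barely responds to the data.** Suppose a strategy has $E_\theta|S-\theta|\le\delta$, and let $|\theta'-\theta|=O(\delta_0)$. We claim that
$$E_{\theta'}S-E_\theta S=o(\delta_0). \tag{7}$$
With $\ell=p_{\theta'}^m/p_\theta^m$, the left side equals $E_\theta[(S-\theta)(\ell-1)]$.

By Hoeffding's inequality, for a suitable constant $C$ the event $|\sum_js_j|\le C\sqrt{m\log m}$ has probability at least $1-m^{-2}$. On this event,
$$\log\ell=(\theta'-\theta)\sum_js_j+O(m\delta_0^2)=o(1),$$
so it contributes $o(\delta_0)$. Also,
$$E_\theta(\ell-1)^2=(1+O(\delta_0^2))^m-1=O(m\delta_0^2).$$
By Cauchy–Schwarz and the boundedness of $S$, the complement contributes $O(\delta_0/\sqrt m)$. This proves (7).

**Step 3: two types imitate a third.** Let $F(\theta,\lambda)$ be the maximal payoff of type $(\theta,\lambda)$. For each $m$, it is a supremum of uniformly Lipschitz functions, so it is continuous. Put $u(\theta,\lambda)=F(\theta,\lambda)-\lambda\theta$.

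Type $(\theta,\lambda')$ can imitate the accurate best response of type $(\theta,\lambda)$, and conversely. This gives the first of the bounds
$$|u(\theta,\lambda')-u(\theta,\lambda)|\le\delta\,|\lambda'-\lambda|,\qquad 0\le u(\theta,0)\le B. \tag{8}$$
The second holds because $W\in[0,B]$.

Fix an integer $M\ge2$. Set $\eta=L/M$ and $h=\eta/\Lambda_+=O(\delta_0)$. Take $\lambda\in\{\eta,\dots,(M-1)\eta\}$ and $\theta$ with $\theta\pm h\in\Theta$. Let the types $(\theta+h,\lambda-\eta)$ and $(\theta-h,\lambda+\eta)$ both imitate the accurate best response of $(\theta,\lambda)$. By (6) and (7),
$$F(\theta+h,\lambda-\eta)+F(\theta-h,\lambda+\eta)\ge2F(\theta,\lambda)-\Lambda_+h^2-o(L\delta_0).$$
Now $(\lambda-\eta)(\theta+h)+(\lambda+\eta)(\theta-h)=2\lambda\theta-2\eta h$, and $2\eta h-\Lambda_+h^2=\eta^2/\Lambda_+$. Hence
$$u(\theta+h,\lambda-\eta)+u(\theta-h,\lambda+\eta)-2u(\theta,\lambda)\ge\frac{\eta^2}{\Lambda_+}-o(L\delta_0). \tag{9}$$

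**Step 4: averaging.** Fix a smooth probability density $\rho$ supported in the interior of $\Theta$, and put $\bar u(\lambda)=\int u(\theta,\lambda)\rho(\theta)\,d\theta$. Integrate (9) against $\rho$. The first two terms give $\bar u(\lambda-\eta)+\bar u(\lambda+\eta)$ plus the remainder
$$\int u(\theta,\lambda-\eta)\,[\rho(\theta-h)-\rho(\theta)]\,d\theta+\int u(\theta,\lambda+\eta)\,[\rho(\theta+h)-\rho(\theta)]\,d\theta .$$
By (8), replacing both values of $u$ here by $u(\theta,0)$ changes the remainder by at most $2L\delta h\|\rho'\|_1$. What is left has absolute value at most $Bh^2\|\rho''\|_1=O(L\delta_0/m)$. Both quantities are $o(L\delta_0)$. Therefore
$$\bar u(\lambda-\eta)+\bar u(\lambda+\eta)-2\bar u(\lambda)\ge\frac{\eta^2}{\Lambda_+}-o(L\delta_0).$$

Sum over the $M-1$ values of $\lambda$. The left side telescopes to $[\bar u(L)-\bar u(L-\eta)]-[\bar u(\eta)-\bar u(0)]$, which is at most $2\delta\eta$ by (8). Thus
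$$\delta\ge\Big(1-\frac1M\Big)\frac L{2\Lambda_+}-o(\delta_0).$$
Since $M$ and $\varepsilon$ were arbitrary, the theorem follows. ∎

### C.2 Proof of Theorem 1

For the lower bound, apply Theorem 5 to the family $P_\theta$ of Appendix A.1, with $\varphi(s)=\lambda s$ and $\theta_0=1/2$. Here $I(\theta_0)=4$, which gives $\mathcal E\ge(1-o(1))L/(8\kappa Bm)$.

For the upper bound, Theorems 2 and 3 give zero regret and root-mean-square error at most $b+4m^{-2}$, using $|S-V^*|\le3$. Under (1), $m^{-2}=o(L/(Bm))$. Letting $\varepsilon\to0$ sufficiently slowly completes the proof. ∎

**When $E[Y(0)\mid X]$ is known.** Let $X$ be constant and $U$ a fair bit. If $U=1$, let $Y(1)=1$ and $Y(0)\sim\mathrm{Bernoulli}(1-2\theta)$. If $U=0$, let $Y(1)=0$ and $Y(0)\sim\mathrm{Bernoulli}(2\theta)$. Let $\Pi$ contain only the rule $\pi=U$.

Then $V^*=\theta$, while $Y(0)$ is a fair bit for every $\theta$. At $\theta_0=1/4$, each control carries Fisher information $16$. Theorem 5 gives error at least $(1-o(1))L/(32\kappa Bm)$, even for a principal who knows the law of $(X,Y(0))$.

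### C.3 Proof of Proposition 2

The agent maximizes the average of $J(r,V_Q(\pi))$ under its belief. Let $(\pi,r)$ be a best response, write $\bar v=\bar v(\pi)$, and take $c_1\le z_0/4$.

**Accuracy.** By Lemma 1(i), the claim $\bar v$ gives $g\ge g(0)-Cc_1^2$ for almost every $Q$. A claim with $\sqrt m|r-\bar v|\ge z_0/2$ has $\sqrt m|r-V_Q(\pi)|\ge z_0/4$. By Lemma 1(i) and (ii), it gives
$$g\le g(0)-\min\{c,\;\kappa z_0^2/16\}.$$
The term $\Phi$ varies with the claim by at most $2L\omega$. For small $c_1$ and large $B/(L\omega)$, it follows that $\sqrt m|r-\bar v|<z_0/2$. In particular, the arguments of $g$ lie in $(-z_0,z_0)$.

On this range, the derivative of the expected bonus in $r$ is positive if $r<\bar v-\alpha$. It is below $-L$ if $r>\bar v+\alpha+2b$. Hence
$$\bar v-\alpha\le r\le\bar v+\alpha+2b,$$
so $|r-b-V(\pi)|\le b+2\alpha\le\omega/2$. The first bound now follows from (3).

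**Regret.** Let $\pi^*$ be optimal under $P$, and suppose $x=R(\pi)-4\alpha>0$. Then $V_Q(\pi^*)-V_Q(\pi)\ge x$ for almost every $Q$.

Switch to $\pi^*$ and claim $r'=r+\bar v(\pi^*)-\bar v\in[r,2]$. In (4), the first term does not decrease, and the third rises by at least $B'\varepsilon x$.

The old and new arguments of $g$ lie in $(-z_0,z_0)$. They have absolute value at most $2\sqrt m(\alpha+b)$ and differ by at most $2\sqrt m\,\alpha$. Since $|g'(z)|\le C|z|$ on this range, the second term of (4) falls by at most $4CB'm\alpha(\alpha+b)$.

Optimality of $(\pi,r)$ forces $\varepsilon x\le4Cm\alpha(\alpha+b)$. This is the second bound, after renaming the constant. ∎
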